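# The exact deficiency of smooth martingale estimating equations for time-evolving clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the correlation within a time-evolving cluster is unknown, it can be estimated at each step from past data. The estimating function is then a martingale, and is known to be asymptotically optimal. We determine how far this optimality can be sharpened. We consider smooth ergodic models, with finitely many dependence parameters, in which the quasi-score is the score for the regression parameter. Risk is mean squared error, averaged over a smooth prior which may be concentrated near any point. Under smoothness, moment and nondegeneracy conditions, every martingale estimating equation for the regression parameter alone, linear in the responses or not, has excess risk at least $(\gamma+o(1))n^{-2}\log n$ over the quasi-score estimator. Here $\gamma$ is an average statistical curvature. We construct an equation which attains this constant, whereas estimating the correlation from the whole sample costs only $O(n^{-2})$. For Gaussian autoregressive clusters with unknown dispersion, the unavoidable loss amounts to $2\log n$ observations per correlation parameter.

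## 1. Introduction

Neighbouring sensors, members of a household and related markets all produce several correlated series which are observed together. A regression model for each series given the past is often easy to specify, while the dependence between the series is a nuisance. Dumitrescu and Schiopu-Kratina [7] study such data through the estimating functions
$$
g_n(\beta)=\sum_{i=1}^n X_i^TA_i(\beta)^{1/2}\mathcal R_i(\beta)^{-1}A_i(\beta)^{-1/2}[y_i-\mu_i(\beta)]. \tag{1}
$$
The working matrix $\mathcal R_i$ may depend on all data observed before time $i$, so that (1) is a martingale whatever the true correlation. Their Theorem 6.1, which extends [4], gives conditions under which (1) is asymptotically optimal in the sense of [12]. The main condition is that $\mathcal R_i$ approach the true conditional correlation.

The older practice is to estimate the correlation once, from all $n$ observations [15, 5]. This is also efficient to first order, and first-order theory, including [14] and the recent [18], does not separate the two methods. A finer measure is the deficiency of Hodges and Lehmann [13], that is, the number of observations which a method wastes. Expansions for weighted least squares with full-sample weights [17, 6] give a bounded deficiency. The deficiency of likelihood methods is also bounded, and is described by statistical curvature [8, 1].

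We show that martingale equations have a deficiency of order $\log n$ unless a certain curvature vanishes, and we find the best constant. The results concern smooth ergodic parametric models in which the quasi-score is the score, and mean squared error averaged over a smooth prior. The models include the Gaussian autoregression simulated in [7] and binary logistic autoregressions. The lower bound covers all smooth, nondegenerate martingale estimating functions for $\beta$ alone whose terms have bounded moments. It therefore cannot be avoided by a better working matrix of this kind, or by nonlinear transformations of the residuals. We know of no earlier second-order lower bound for this class.

A logarithm is to be expected for plug-in rules, since step $i$ contributes an error of order $1/i$. This is familiar from predictive coding [16]. A bound for all martingale equations needs more. Their terms need not involve any estimator of the correlation, and their random derivatives need not converge, so the variance of an estimating function does not determine the risk of its root. Our proof uses instead the posterior expectation of the estimating function, which is again a martingale. We borrow integration by parts against a prior from the van Trees method [10]. The curvature which appears is the mixed one of [1], and our optimal equation uses the idea of transporting an estimating function between values of a nuisance parameter, as in [2].

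Section 2 contains the assumptions and Section 3 the basic expansions. The lower bound is Theorem 4.3, and Theorem 5.1 shows that it is attained. The constant is computed for two models in Section 6. Two auxiliary proofs are given in the Appendix.

## 2. Model assumptions

Let $\mathcal F_i$ represent the data up to time $i$. The response $y_i\in\mathbb R^m$ is $\mathcal F_i$-measurable, and the $m\times p$ matrix $X_i$, with rows $x_{ij}^T$, is $\mathcal F_{i-1}$-measurable. The conditional mean $\mu_i(\beta)$ has entries $\mu(x_{ij}^T\beta)$, and $A_i(\beta)$ is diagonal with entries $\mu'(x_{ij}^T\beta)$.

Given $\mathcal F_{i-1}$, the response has log-density $\ell_i(\theta)$ and covariance $\Sigma_i(\theta)$. Here $\theta=(\beta,\alpha)$ lies in a bounded open convex set $\Theta=\mathcal T\times\mathcal A\subset\mathbb R^p\times\mathbb R^d$, and $\alpha$ describes dependence and dispersion. The log-likelihood of $\mathcal F_n$ is $L_n=\sum_{i\le n}\ell_i$. We write
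$$
s_i=\partial_\beta\ell_i,\qquad t_i=\partial_\alpha\ell_i,\qquad S_n=\sum_{i\le n}s_i,\qquad \partial_a=\partial/\partial\alpha_a,
$$
and omit the argument when it is the true parameter.

The notation $Y_n=O_*(a_n)$ means that, for each $q<\infty$, the quantities $E_\theta\|Y_n/a_n\|^q$ are bounded, uniformly on compact subsets of $\Theta$. A sequence of events is *negligible* if its probabilities are $O(n^{-q})$ for every $q$, with the same uniformity. By Burkholder's inequality, a sum of $n$ martingale differences which are $O_*(1)$ is $O_*(\sqrt n)$.

The following conditions are assumed throughout.

$(Q)$ The quasi-score is the score: $s_i(\theta)=(\partial\mu_i/\partial\beta^T)^T\,\Sigma_i(\theta)^{-1}[y_i-\mu_i(\beta)]$.

$(M_1)$ The function $\ell_i$ is of class $C^4$, and the suprema over $\Theta$ of its derivatives of orders 1 to 4 are $O_*(1)$. The identities $E_\theta(\nabla\ell_i\mid\mathcal F_{i-1})=0$ and $E_\theta(\partial_as_i\mid\mathcal F_{i-1})=0$ hold and may be differentiated under the integral sign.

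$(M_2)$ Let $\xi_i$ stack $s_i,t_i,\partial_1s_i,\dots,\partial_ds_i$. There is a matrix $\mathbb E(\xi\xi^T)$, Lipschitz in $\theta$, such that, uniformly in $j$,
$$
\sum_{j<i\le j+n}\xi_i\xi_i^T=n\,\mathbb E(\xi\xi^T)+O_*(\sqrt n).
$$
Its blocks $H=\mathbb E(ss^T)$ and $J=\mathbb E(tt^T)$ are uniformly positive definite on $\Theta$.

$(M_3)$ There are $\Theta$-valued estimators $\check\theta_n=(\check\beta_n,\check\alpha_n)$ with $\check\theta_n-\theta=O_*(n^{-1/2})$.

**Remark 2.1.** Condition $(Q)$ holds for densities proportional to $\exp\{\vartheta^Ty+c(y,\alpha)\}$, where $\vartheta$ is chosen to give the mean $\mu_i(\beta)$. These are the partly exponential families of [19]. They include the normal laws and, with enough interaction terms, every law with full support on $\{0,1\}^m$ [9].

Define
$$
\Omega_a=\mathbb E(\partial_as\,s^T)H^{-1},\qquad \eta_{i,a}=\partial_as_i-\Omega_as_i,
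$$
and let $\eta_i$ be the $p\times d$ matrix with columns $\eta_{i,a}$. Thus $\eta_i$ is the part of the dependence of the quasi-score on $\alpha$ which cannot be removed by a matrix factor. Our constant is
$$
\gamma(\theta)=\operatorname{tr}(H^{-1}\Lambda H^{-1}),\qquad \Lambda=\mathbb E(\eta J^{-1}\eta^T). \tag{2}
$$

By $(Q)$, the sequences $\partial_as_i$ and $\partial_a\partial_bs_i$ are martingale differences. By $(M_1)$, so are $\nabla^2\ell_i+\nabla\ell_i\nabla\ell_i^T$ and $\partial_\beta\partial_as_i+\partial_as_i\,s_i^T$. It follows that
$$
\begin{gathered}
\nabla^2L_n=-n\operatorname{diag}(H,J)+O_*(\sqrt n),\\
\partial_a\partial_bS_n=O_*(\sqrt n),\qquad
\partial_\beta\partial_aS_n=-n\Omega_aH+O_*(\sqrt n).
\end{gathered} \tag{3}
$$

We now describe the competing equations. Let $\mathcal M$ be the class of sequences $g_n(\beta)=\sum_{i\le n}u_i(\beta)$, where $u_i(\beta)\in\mathbb R^p$ is $\mathcal F_i$-measurable and does not involve $\alpha$, which satisfy the next three conditions. As in [7], $\mathcal D_n=-\partial_\beta g_n$.

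$(G_1)$ For every $\theta$, we have $E_\theta(u_i\mid\mathcal F_{i-1})=0$, together with its differentiated form $E_\theta(\partial_\beta u_i+u_is_i^T\mid\mathcal F_{i-1})=0$.

$(G_2)$ The function $u_i$ is of class $C^3$, and the suprema over $\mathcal T$ of $u_i$ and of its first three derivatives are $O_*(1)$.

$(G_3)$ For each compact subset of $\Theta$ there is $c>0$ such that, outside negligible events, the smallest singular value of $\mathcal D_n$ is at least $cn$.

A *solution* of the equation is any $\mathcal T$-valued estimator with $\hat\beta_n-\beta=O_*(n^{-1/2})$ and $g_n(\hat\beta_n)=O_*(1)$. This allows corrections of order $1/n$, such as the usual bias corrections.

**Remark 2.2.** The functions (1) satisfy $(G_1)$. Suppose that the conditional variances are the entries of $\phi A_i$, as in [7], and that $(G_2)$ holds. Then $(G_3)$ follows from conditions $(E')$ and $(H')$ of [7]. The first bounds the eigenvalues of $\mathcal R_i$ above and below, and the second bounds those of the true correlation below. Under these conditions the compensator of $\mathcal D_n$ dominates a positive multiple of $\sum_i E_\theta(s_is_i^T\mid\mathcal F_{i-1})$. We assume neither convergence of $\mathcal R_i$ nor the stability condition $(A_1)$ of [7].

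## 3. Existence and expansion of solutions

**Lemma 3.1.** *Let $f_n:\mathcal T\to\mathbb R^p$ be $\mathcal F_n$-measurable $C^2$ maps with $f_n(\beta)=O_*(\sqrt n)$. Suppose that the suprema of their first and second derivatives are $O_*(n)$, and that $\partial_\beta f_n(\beta)$ satisfies $(G_3)$. Then there is a solution which is an exact root outside negligible events. Every solution satisfies*
$$
f_n(\beta)=-\partial_\beta f_n(\beta)(\hat\beta_n-\beta)+O_*(1).
$$
*The same holds for equations in $\theta$.*

**Proof.** Outside negligible events, $\|f_n(\beta)\|\le n^{0.6}$, the second derivatives are at most $n^{1.1}$, and $\|\check\beta_n-\beta\|\le n^{-0.4}$. For large $n$, the map $b\mapsto b-[\partial_\beta f_n(\beta)]^{-1}f_n(b)$ is then a contraction, with constant $1/2$, of the ball of radius $n^{-1/4}$ about $\beta$. Its fixed point lies within $2\|f_n(\beta)\|/(cn)$ of $\beta$.

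Take $\hat\beta_n$ to be the root within $n^{-1/3}$ of $\check\beta_n$ if there is exactly one, and $\check\beta_n$ otherwise. This is a solution. The expansion is Taylor's formula. $\Box$

The lemma applies to every member of $\mathcal M$. It also provides three estimators for comparison:

- the quasi-score estimator $\hat\beta_n^s$, which solves $S_n(\cdot,\alpha)=0$ with the true $\alpha$;
- the full-sample estimator $\hat\beta_n^f$, which solves $S_n(\cdot,\check\alpha_n)=0$;
- the solution $\bar\theta_n=(\bar\beta_n,\bar\alpha_n)$ of the likelihood equations $\nabla L_n=0$.

By (3), $S_n(\beta,\check\alpha_n)=S_n+O_*(1)$. Hence, if $b_n$ is any of $\hat\beta_n^s,\hat\beta_n^f,\bar\beta_n$,
$$
n(b_n-\beta)=H^{-1}S_n+O_*(1),\qquad n(\bar\alpha_n-\alpha)=J^{-1}\sum_{i\le n}t_i+O_*(1). \tag{4}
$$

## 4. The lower bound

No bound can hold at each individual parameter, since a fixed working matrix may happen to be correct. We therefore average over a prior. Let $\pi$ be a $C^1$ density with compact support in $\Theta$, such that $\int\|\nabla\log\pi\|^q\pi<\infty$ for all $q$. The standard bump function on any small ball is an example. Put
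$$
\Delta_n(\hat\beta_n)=n^2\int\Big\{E_\theta\|\hat\beta_n-\beta\|^2-E_\theta\|\hat\beta_n^s-\beta\|^2\Big\}\pi(\theta)\,d\theta,\qquad
\gamma_\pi=\int\gamma(\theta)\pi(\theta)\,d\theta .
$$

In this section and in the Appendix, $\theta$ is random with density $\pi$. The symbols $P$, $E$, $\|\cdot\|_q$ and $O_*$ refer to the joint law of $\theta$ and the data. All earlier $O_*$ bounds remain valid, and they are preserved by conditional expectation. A *statistic* is a function of the data alone. Let
$$
\mathcal G_n=\sigma(\mathcal F_n,\alpha),\qquad T_n=E(\beta\mid\mathcal G_n).
$$

**Lemma 4.1.** *The following hold as $n\to\infty$.*

*(a) $n(T_n-\bar\beta_n)=O_*(1)$.*

*(b) $nE[(\beta-\bar\beta_n)(\beta-\bar\beta_n)^T\mid\mathcal G_n]=H(\bar\theta_n)^{-1}+O_*(n^{-1/2})$.*

*(c) The bounded Lipschitz distance between the conditional law of $\sqrt n(\alpha-\bar\alpha_n)$ given $\mathcal F_n$ and $N(0,J(\bar\theta_n)^{-1})$ tends to zero in probability.*

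These are facts of Bernstein–von Mises type; a short proof is in the Appendix. By (a), the first expansion in (4) also holds for $T_n$. Since $\beta-T_n$ is orthogonal to all bounded $\mathcal G_n$-measurable variables, every $\mathcal T$-valued, $\mathcal G_n$-measurable $\hat\beta_n$ satisfies
$$
\Delta_n(\hat\beta_n)=E\|Z_n\|^2+O(1),\qquad Z_n=n(\hat\beta_n-T_n). \tag{5}
$$

**Proposition 4.2.** *We have $\Delta_n(\hat\beta_n^f)=O(1)$. Moreover, for $1\le r\le\sqrt n$,*
$$
\Delta_n(\hat\beta^s_{n-r})=r\int\operatorname{tr}(H^{-1})\,\pi+O(\sqrt r).
$$

**Proof.** In the first case $Z_n=O_*(1)$, by (4). In the second, $Z_n=-H^{-1}(S_n-S_{n-r})+O_*(1)$. Apply (5) and $(M_2)$. $\Box$

Thus $\Delta_n/\int\operatorname{tr}(H^{-1})\pi$ measures the number of time points wasted. We can now state the main result.

**Theorem 4.3.** *Assume $(Q)$ and $(M_1)$–$(M_3)$, and let $\pi$ be a prior as above. For every $\{g_n\}\in\mathcal M$ and every solution $\hat\beta_n$,*
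$$
\liminf_{n\to\infty}\frac{\Delta_n(\hat\beta_n)}{\log n}\ \ge\ \gamma_\pi .
$$

The proof is based on
$$
M_n=E[g_n(\beta)\mid\mathcal G_n],\qquad B_n=n^{-1}\mathcal D_nH^{-1}=O_*(1).
$$
By $(G_1)$, $M_n$ is a $\mathcal G_n$-martingale. Expanding $g_n(\beta)$ about $T_n$ and conditioning on $\mathcal G_n$ gives $M_n=g_n(T_n)+O_*(1)$. Two further Taylor expansions, with (4), give
$$
M_n=B_nHZ_n+O_*(1),\qquad g_n(\beta)=M_n+B_nS_n+O_*(1). \tag{6}
$$
The next lemma shows that the normalized derivative must stabilize if $M_n$ is small.

**Lemma 4.4.** *There is a constant $C$ such that, for $n_0\le i\le n$,*
$$
\|B_i-B_{n_0}\|_1\le Cn_0^{-1/4}(1+\|M_n\|_2).
$$

**Proof.** Put $\kappa=1+\|M_n\|_2$, and let $i<j\le\min(n,i+\sqrt i)$. By $(G_2)$, $B_j-B_i=O_*(i^{-1/2})$, so that $(B_j-B_i)S_j=O_*(1)$. The second relation in (6) gives
$$
\sum_{i<l\le j}(u_l-B_is_l)=M_j-M_i+O_*(1).
$$
Given $\theta$, the terms on the left are martingale differences. Also $\|M_j-M_i\|_2\le\|M_n\|_2$. Therefore
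$$
\sum_{i<l\le j}E\|u_l-B_is_l\|^2\le C\kappa^2 .
$$
By $(G_1)$ and $(M_2)$,
$$
\begin{aligned}
\mathcal D_j-\mathcal D_i&=\sum_{i<l\le j}u_ls_l^T+O_*(i^{1/4})\\
&=(j-i)B_iH+\sum_{i<l\le j}(u_l-B_is_l)s_l^T+O_*(i^{1/4}).
\end{aligned}
$$
By the Cauchy–Schwarz inequality, the last sum has $L^1$ norm at most $C\kappa i^{1/4}$. Since
$$
j(B_j-B_i)H=\mathcal D_j-\mathcal D_i-(j-i)B_iH,
$$
we obtain $\|B_j-B_i\|_1\le C\kappa i^{-3/4}$. The interval $[i,2i]$ is crossed in $O(\sqrt i)$ such steps. Summing over dyadic intervals from $n_0$ completes the proof. $\Box$

The last lemma, proved in the Appendix, identifies the dependence of $M_n$ on $\alpha$. The choice of equation affects it only through $B_n$.

**Lemma 4.5.** *The statistic $F_n=\partial_\alpha S_n(\bar\theta_n)$ satisfies $F_n=\sum_{i\le n}\eta_i+O_*(1)$. There are $\mathcal F_n$-measurable statistics $W_n$ such that*
$$
M_n=W_n-B_nF_n(\alpha-\bar\alpha_n)+o_P(1).
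$$

**Proof of Theorem 4.3.** By (5), it suffices to consider a subsequence along which $E\|Z_n\|^2/\log n$ converges to a finite limit $K$, and to show that $K\ge\gamma_\pi$. We work along this subsequence.

*Step 1: reduction to a martingale.* For each $\varepsilon>0$, the events $\{\|B_n\|>n^\varepsilon\}$ are negligible. Hence (6) gives $\|M_n\|_2\le n^{o(1)}$.

Fix $\delta\in(0,1)$ and put $n_0=\lceil n^\delta\rceil$. Let $U=n_0\mathcal D_{n_0}(\bar\beta_{n_0})^{-1}$ if this matrix exists and has norm at most $2/c$, and let $U=0$ otherwise. Then $U$ is a bounded $\mathcal F_{n_0}$-measurable statistic. By $(G_2)$, $(G_3)$ and Lemma 4.4,
$$
\max_{n_0\le i\le n}\|UB_iH-I\|_1=O(n^{-\delta/5}).
$$
These matrices are bounded in $L^3$, so interpolation gives
$$
\max_{n_0\le i\le n}\|UB_iH-I\|_2=O(n^{-\delta/20}). \tag{7}
$$
The sequence $N_i=UM_i$, $n_0\le i\le n$, is a $\mathcal G_i$-martingale. By (6), (7) and the Cauchy–Schwarz inequality,
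$$
\|N_n-Z_n\|_1=O(1). \tag{8}
$$

*Step 2: the increment over one block.* Fix $\lambda>1$, and let $n_0\le i<j=\lceil\lambda i\rceil\le n$. All error terms in this step are uniform in $i$. Lemma 4.5 and (7) give
$$
N_i=UW_i-H^{-1}F_i(\alpha-\bar\alpha_i)+o_P(1),
$$
and similarly at time $j$. The middle term is $O_*(1)$, so $H$ may be replaced by $H(\bar\theta_j)$. Since $F_i(\bar\alpha_j-\bar\alpha_i)$ is a statistic, subtraction yields
$$
N_j-N_i=W'-H(\bar\theta_j)^{-1}\frac{F_j-F_i}{\sqrt j}\,\sqrt j(\alpha-\bar\alpha_j)+o_P(1), \tag{9}
$$
where $W'$ is $\mathcal F_j$-measurable.

Given $\theta$, let $G$ be a centred Gaussian $p\times d$ matrix whose columns have covariances $\mathbb E(\eta_a\eta_b^T)$. Let $\zeta\sim N(0,J^{-1})$ be independent of $G$, and put $V=H^{-1}G\zeta$. Then $E\|V\|^2=\gamma_\pi$. By Lemma 4.5, $(M_1)$, $(M_2)$ and the martingale central limit theorem [11], the matrix $(F_j-F_i)/\sqrt j$ converges in law, given $\theta$, to $(1-\lambda^{-1})^{1/2}G$.

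Fix $R>0$, condition on $\mathcal F_j$ in (9), and apply Lemma 4.1(c) to the bounded Lipschitz function $x\mapsto\min(x^2,R)$. For a centred normal variable $Y$, the quantity $E\min\{(w+Y)^2,R\}$ is smallest at $w=0$, by Anderson's inequality [3]. We may therefore discard $W'$. Summing over the coordinates $e$, we obtain
$$
\sum_{e=1}^pE\min\{(N_j^{[e]}-N_i^{[e]})^2,R\}\ge v(\lambda,R)-o(1), \tag{10}
$$
where
$$
v(\lambda,R)=\sum_{e=1}^pE\min\{(1-\lambda^{-1})(V^{[e]})^2,R\}.
$$

*Step 3: summation over the blocks.* Because (8) is only an $L^1$ estimate, we use a convex function of linear growth. Fix $L>0$ and put $\tau=L\sqrt{\log n}$. Let
$$
\psi(x)=\begin{cases}x^2,&|x|\le\tau,\\ 2\tau|x|-\tau^2,&|x|>\tau,\end{cases}
\qquad \Psi(z)=\sum_{e=1}^p\psi(z^{[e]}).
$$
Then $\Psi(z)\le\|z\|^2$, and $\Psi$ has Lipschitz constant $2\tau\sqrt p$. By (8),
$$
E\Psi(N_n)\le(K+o(1))\log n. \tag{11}
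$$
Since $\Psi(N_i)$ is a submartingale, for large $n$ and $n_0\le i\le n$ we have
$$
\sum_{e=1}^pP(|N_i^{[e]}|>\tau/2)\le 4(K+1)/L^2. \tag{12}
$$

The expression $\psi(x+h)-\psi(x)-\psi'(x)h$ is always nonnegative. It is at least $\min(h^2,R)$ when $|x|\le\tau/2$ and $\sqrt R\le\tau/2$. The martingale property, (10) and (12) now give, for each block,
$$
E\Psi(N_j)-E\Psi(N_i)\ge v(\lambda,R)-4R(K+1)/L^2-o(1).
$$
The interval $[n_0,n]$ contains $(1-\delta+o(1))\log n/\log\lambda$ consecutive blocks. Comparing with (11), we find
$$
K\ge\frac{1-\delta}{\log\lambda}\Big\{v(\lambda,R)-\frac{4R(K+1)}{L^2}\Big\}.
$$
Letting $L\to\infty$ and then $R\to\infty$ gives
$$
K\ge(1-\delta)\,\frac{1-\lambda^{-1}}{\log\lambda}\,\gamma_\pi .
$$
Finally, let $\lambda\downarrow1$ and $\delta\downarrow0$. $\Box$

**Remark 4.6.** Since $\pi$ can be concentrated near any $\theta_0$, the largest excess risk over any neighbourhood of $\theta_0$ is at least $(\gamma(\theta_0)-o(1))n^{-2}\log n$. A linear change of $\beta$ gives the corresponding result for any positive definite quadratic loss.

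The theorem concerns equations for $\beta$ alone. The joint score for $(\beta,\alpha)$ is also a martingale, but solving it re-weights every past observation with the latest estimate of $\alpha$.

## 5. Optimal estimating equations

To attain the bound, we use an efficient estimator of $\alpha$ at each step and compensate for its movement by a matrix factor. Write $\Omega(\theta)[w]=\sum_aw_a\Omega_a(\theta)$. Fix any $\bar\theta_0\in\Theta$ and put $C_1=I$. For $\nu=1,2,4,\dots$ and $\nu<i\le2\nu$, define
$$
E_i=\Omega(\bar\theta_{\nu-1})[\bar\alpha_{i-1}-\bar\alpha_{\nu-1}],\qquad
C_i=C_\nu\big(I-E_i\,\mathbf 1\{\|E_i\|\le\nu^{-1/4}/2\}\big).
$$
The matrix $C_i$ is an $\mathcal F_{i-1}$-measurable statistic. Consider the martingale transform
$$
g_n^*(\beta)=\sum_{i=1}^nC_i\Big(\frac{\partial\mu_i(\beta)}{\partial\beta^T}\Big)^T\Sigma_i(\beta,\bar\alpha_{i-1})^{-1}[y_i-\mu_i(\beta)]. \tag{13}
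$$
If each $\Omega_a$ is a multiple of the identity, in particular if $p=1$, then $C_i$ is a positive scalar and (13) has the form (1).

**Theorem 5.1.** *Assume $(Q)$ and $(M_1)$–$(M_3)$. Then $\{g_n^*\}\in\mathcal M$. For every solution $\hat\beta_n^*$ and every prior as in Section 4,*
$$
\Delta_n(\hat\beta_n^*)=\gamma_\pi\log n+O(\sqrt{\log n}).
$$

**Proof.** The numbers $\nu^{-1/4}$ are summable over dyadic $\nu$. Hence $C_i$ and $C_i^{-1}$ are bounded by a constant, and $C_i$ converges to an invertible matrix $C_\infty$. Conditions $(G_1)$ and $(G_2)$ follow from $(Q)$ and $(M_1)$.

Put $w_i=\bar\alpha_{i-1}-\alpha=O_*(i^{-1/2})$ and $\tilde C_\nu=C_\nu(I+\Omega[w_\nu])$. The truncation of $E_i$ acts only on negligible events, and $\Omega$ is Lipschitz. So, for $\nu<i\le2\nu$,
$$
C_i=\tilde C_\nu(I-\Omega[w_i])+O_*(1/\nu). \tag{14}
$$
Taking $i=2\nu$ gives $\tilde C_{2\nu}-\tilde C_\nu=O_*(1/\nu)$. Consequently,
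$$
\tilde C_\nu-C_\infty=O_*(1/\nu),\qquad C_i-C_\infty=O_*(i^{-1/2}).
$$
The second relation and (3) show that $\mathcal D_n=nC_\infty H+O_*(\sqrt n)$, which proves $(G_3)$.

By Taylor's formula,
$$
s_i(\beta,\bar\alpha_{i-1})=(I+\Omega[w_i])s_i+\eta_iw_i+O_*(1/i).
$$
With (14), the $i$th term of (13) is $\tilde C_\nu(s_i+\eta_iw_i)+O_*(1/i)$. Under $P_\theta$ these remainders are martingale differences, so their sum is $O_*(1)$. Replacing $\tilde C_\nu$ by $C_\infty$ changes the sum over a dyadic block by $O_*(\nu^{-1/2})$, and these errors are summable. Thus
$$
g_n^*=C_\infty\Big(S_n+\sum_{i\le n}\eta_iw_i\Big)+O_*(1).
$$
Lemma 3.1 and (4) give
$$
n(\hat\beta_n^*-\hat\beta_n^s)=H^{-1}\sum_{i\le n}\eta_iw_i+O_*(1). \tag{15}
$$

The martingale in (15) has second moment $\sum_iE_\theta(w_i^T\eta_i^TH^{-2}\eta_iw_i)$. Consider a block $j<i\le j+l$, with $l=\lfloor\sqrt j\rfloor$. By (4) and $(M_2)$, on this block
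$$
w_i=j^{-1}J^{-1}\sum_{h\le j}t_h+O_*(j^{-3/4}),\qquad
\sum_{j<i\le j+l}\eta_i^TH^{-2}\eta_i=l\,\mathbb E(\eta^TH^{-2}\eta)+O_*(j^{1/4}).
$$
The covariance of $\sum_{h\le j}t_h$ is $jJ+O(\sqrt j)$. The block therefore contributes $\gamma(\theta)l/j+O(j^{-3/4})$. Summing over consecutive blocks gives $\gamma(\theta)\log n+O(1)$, uniformly on the support of $\pi$. The conclusion follows from (15), (5) and $n(\hat\beta_n^s-T_n)=O_*(1)$. $\Box$

**Remark 5.2.** With $C_i=I$, the same computation holds with $\partial_as_i$ in place of $\eta_{i,a}$. The constant $\gamma$ then increases by
$$
\sum_{a,b}(J^{-1})_{ab}\operatorname{tr}(H^{-1}\Omega_aH\Omega_b^TH^{-1}).
$$
Plain sequential substitution, even of an efficient estimator, is thus not optimal in general.

## 6. Examples

In both examples, $\Theta$ is a small product of balls whose closure lies inside the natural parameter space.

**Example 6.1** (Gaussian autoregressive clusters). Let $y_i=X_i\beta+\varepsilon_i$, where $X_i=(y_{i-1},\dots,y_{i-p})$, the autoregression is stable and the initial values are fixed. The errors are independent $N(0,\Sigma)$ with $\Sigma=\phi\bar R(\rho)$. Here $\rho\in\mathbb R^k\mapsto\bar R(\rho)$ is a smooth embedding into the positive definite correlation matrices, and $\alpha=(\phi,\rho)$.

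Condition $(Q)$ is clear. The derivatives of $\ell_i$ are quadratic polynomials in a Gaussian process with geometrically decaying covariances, which gives $(M_1)$ and $(M_2)$. Least squares and the residual covariance give $(M_3)$. The class $\mathcal M$ contains every function (1) whose working matrices satisfy $(E')$ on $\mathcal T$ and have three uniformly bounded continuous derivatives.

Let $\Gamma$ be the $p\times p$ autocovariance matrix of the scalar autoregression with unit innovation variance. Then $\mathbb E(X^TBX)=\operatorname{tr}(B\Sigma)\Gamma$ for any matrix $B$. Put $K_a=\Sigma^{-1/2}(\partial_a\Sigma)\Sigma^{-1/2}$, and let $K_a^\circ$ be its traceless part. We find
$$
H=m\Gamma,\qquad J_{ab}=\tfrac12\operatorname{tr}(K_aK_b),\qquad
\Omega_a=-\frac{\operatorname{tr}K_a}{m}I,\qquad
\mathbb E(\eta_a\eta_b^T)=\operatorname{tr}(K_a^\circ K_b^\circ)\Gamma .
$$
The span of the $K_a$ has dimension $k+1$ and contains $I$. Evaluating (2) in an orthonormal basis of this span which includes $I/\sqrt m$, we obtain
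$$
\Lambda=2k\,\Gamma,\qquad \gamma=\frac{2k}{m}\operatorname{tr}(H^{-1}).
$$
By Proposition 4.2, the best equation in $\mathcal M$ wastes $(2k/m+o(1))\log n$ time points, that is, **$(2k+o(1))\log n$ scalar observations**. This does not depend on the order of the autoregression, the parameter values or the form of the correlation model.

Relation (14) holds, with a constant $\tilde C_\nu$, for $C_i=\det\Sigma(\bar\alpha_{i-1})^{1/m}I$. The bound is therefore also attained by the estimated correlation matrix rescaled to have determinant one.

The simulations in [7] use $m=5$ and $n=500$. For an unstructured correlation $k=10$, and the leading term $2k\log n/(mn)$ of the relative loss is about 5%. Table 2 of [7] reports losses of 8% to 16% for a sequential estimator. This comparison is only indicative, since our result is asymptotic and that estimator is not regularized so as to belong to $\mathcal M$.

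**Example 6.2** (Binary pairs). Let $m=2$, $y_{ij}\in\{0,1\}$ and $z_{ij}=2y_{ij}-1$. Suppose that $\operatorname{logit}\mu_{ij}=\beta z_{i-1,j}$ and that the conditional log odds ratio of the pair is $4\alpha$. This is a partly exponential family. The process is a finite Markov chain with smooth, positive transition probabilities, from which $\theta$ is recovered smoothly. All our assumptions hold.

We evaluate (2) at $\beta=0$. There the correlation is $\rho=\tanh\alpha$, and
$$
s_i=\tfrac12z_{i-1}^T\bar R^{-1}z_i,\qquad J=1-\rho^2 .
$$
If the two previous responses agree, then $\partial_\alpha s_i=(\rho-1)s_i$. Otherwise $\partial_\alpha s_i=(\rho+1)s_i$. Each case contributes $1/4$ to $H=1/2$. Hence $\Omega=\rho$, $\eta_i=\pm s_i$ and $\Lambda=H\cosh^2\alpha$.

For priors concentrated near $(0,\alpha)$, the optimal deficiency is therefore close to $\cosh^2(\alpha)\log n$ time points. In contrast with the Gaussian case, the constant is unbounded as the dependence becomes strong.

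## 7. Appendix

### 7.1. Proof of Lemma 4.1

The posterior density is proportional to $\pi e^{L_n}$, which is $C^1$ with compact support. For a smooth function $\varphi$ of $\theta$, which may depend on the data, integration by parts gives
$$
E[\varphi\,\nabla(L_n+\log\pi)+\nabla\varphi\mid\mathcal F_n]=0. \tag{16}
$$
The $\beta$-components of (16) also hold conditionally on $\mathcal G_n$. By (4) and the assumption on $\pi$,
$$
\nabla(L_n+\log\pi)=-n\operatorname{diag}\{H(\bar\theta_n),J(\bar\theta_n)\}(\theta-\bar\theta_n)+O_*(1).
$$
Conditionally on $\mathcal G_n$, the choice $\varphi=1$ gives (a). The coordinates of $\beta-\bar\beta_n$ give (b).

For (c), take $\varphi=\exp\{\mathrm i\sqrt n\,z^T(\alpha-\bar\alpha_n)\}$ and put $\chi_n(z)=E(\varphi\mid\mathcal F_n)$. The $\alpha$-components of (16) give
$$
\sup_z\big\|\nabla\chi_n(z)+J(\bar\theta_n)^{-1}z\,\chi_n(z)\big\|=O_*(n^{-1/2}).
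$$
Integrating along rays from $\chi_n(0)=1$, we see that
$$
\chi_n(z)-\exp\{-z^TJ(\bar\theta_n)^{-1}z/2\}\longrightarrow0
$$
in probability, uniformly on bounded sets. Lévy's continuity theorem, applied along almost surely convergent subsequences, proves (c). $\Box$

### 7.2. Proof of Lemma 4.5

By Taylor's formula, (3) and (4), column $a$ of $F_n$ equals
$$
\partial_aS_n-n\Omega_aH(\bar\beta_n-\beta)+O_*(1)=\partial_aS_n-\Omega_aS_n+O_*(1).
$$
This is the first assertion.

Write $Y_n\simeq Y_n'$ if the difference is an $\mathcal F_n$-measurable statistic plus $o_P(1)$. Put $b=\beta-\bar\beta_n$ and $w=\alpha-\bar\alpha_n$, and note that $w$ is $\mathcal G_n$-measurable. Expansion about $\bar\theta_n$ gives
$$
S_n=S_n(\bar\theta_n)+\partial_\beta S_n(\bar\theta_n)b+F_nw+\tfrac12\nabla^2S_n(\bar\theta_n)[(b,w),(b,w)]+O_*(n^{-1/2}).
$$
We condition on $\mathcal G_n$ and examine the terms.

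By (16), the left side becomes $-E(\partial_\beta\log\pi\mid\mathcal G_n)$. By $(M_3)$, $\theta$ is almost surely a function of the whole data sequence. Thus $E(\partial_\beta\log\pi\mid\mathcal G_n)$ and $E(\partial_\beta\log\pi\mid\mathcal F_n)$ have the same martingale limit, and the left side is $\simeq0$.

The quadratic term has three parts:

- The part in $(b,b)$ is $\simeq0$, by Lemma 4.1(b).
- The part in $(b,w)$ is $O_*(n^{-1/2})$, because $E(b\mid\mathcal G_n)=O_*(1/n)$.
- The part in $(w,w)$ is $O_*(n^{-1/2})$, because the second $\alpha$-derivatives of $S_n$ at $\bar\theta_n$ are $O_*(\sqrt n)$, by (3) and $(M_1)$.

Since $\partial_\beta S_n(\bar\theta_n)=-nH(\bar\theta_n)+O_*(\sqrt n)$, we conclude that
$$
nE(b\mid\mathcal G_n)\simeq H(\bar\theta_n)^{-1}F_nw .
$$

Finally, expand $g_n(\beta)$ to second order about $\bar\beta_n$ and condition on $\mathcal G_n$. The constant term is a statistic, the quadratic term is $\simeq0$ by Lemma 4.1(b), and the remainder is $O_*(n^{-1/2})$ by $(G_2)$. Hence
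$$
M_n\simeq-\mathcal D_n(\bar\beta_n)E(b\mid\mathcal G_n)\simeq-n^{-1}\mathcal D_n(\bar\beta_n)H(\bar\theta_n)^{-1}F_nw=-B_nF_nw+o_P(1).\qquad\Box
$$
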